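# Equilibrium Selection with a Forgetful Critic: When Timescale Separation Is Unnecessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor–critic dynamics with log-linear actors are known to select optimal policies in identical-interest stochastic games. The existing proofs use a critic that eventually stops moving, so that each actor faces a fixed game. This leaves a basic question: how much does the critic need to remember? We show that, for finite-horizon games and the model-based critic of Zhang, Zardini, Ozdaglar, Shamma and Li, no averaging is needed. For every non-summable step-size sequence shared by the states of a stage, including the constant step size one, a joint action with optimality gap $\Delta$ has long-run frequency $\epsilon^{\Delta+o(1)}$, where $\epsilon$ is the mistake rate. The estimate is uniform in the step sizes and extends to Markov potential games. Sharing is essential: any two different constant step sizes at an intermediate stage make a suboptimal equilibrium stochastically stable in some two-agent identical-interest game. In general-sum games, even a shared step size that vanishes polynomially in $\epsilon$ can change the selection. The main tool is a transition bound for random walks whose conductances fluctuate randomly forever.

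## 1 Introduction

Multi-agent learning problems usually have many equilibria, even when all agents receive the same reward. Stochastic stability [2] distinguishes among them by asking where noisy dynamics spend their time as the noise vanishes. In potential games, log-linear learning concentrates on the maximizers of the potential [3, 4].

Zhang, Zardini, Ozdaglar, Shamma and Li [1] carry this result to finite-horizon stochastic games. They place an actor at each stage and state, and a critic supplies its payoffs. The critic averages the entire past, so its estimates converge and the normal-form theory applies one stage at a time. Related results also separate timescales. Logit-Q dynamics use vanishing step sizes [5] or freeze the critic during episodes [6]. Other selection schemes freeze policies during long evaluation phases [7, 8].

A critic with a constant step size does not settle. A downstream mistake changes upstream payoffs by an amount of order one, and an actor may see polynomially many (in $1/\epsilon$) such changes before it switches equilibrium once. Robustness results for small payoff errors [9] do not cover this regime. Since stochastic stability is decided by rare events, it is also not enough that the critic is accurate most of the time.

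**Our contributions.** We prove that the selection result for identical-interest and Markov potential games holds without any separation of timescales, and we determine the exponent of every action (Theorem 1, Corollary 1). We then characterize exactly which constant, state-dependent step sizes are safe (Theorem 2, Corollary 2). Finally, we show that the conclusion fails in general-sum games (Proposition 1).

The proof rests on a bound for time-inhomogeneous random walks (Lemma 2). Comparing such a walk with its instantaneous reversible measure is related to the stability problem of Saloff-Coste and Zúñiga [10]. The comparison is standard for nondecreasing conductances, the setting of [11, 12]. Our conductances may fall by a power of $\epsilon$ infinitely often.

## 2 Problem Settings and Preliminaries

### 2.1 The stochastic game model

There are $n$ agents, $H$ stages, a finite state set $\mathcal S$ and a finite joint action set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. Transitions are $P_h(s'|s,a)$ and rewards are $r_{i,h}(s,a)\in[0,1]$. We write $V^\pi_{i,h}$ and $Q^\pi_{i,h}$ for the value functions of a Markov policy $\pi$.

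**Definition 1 (Optimality gap).** The game has *identical interests* if $r_{i,h}=r_h$ for all $i$. In that case, set $V^\star_{H+1}=0$ and
$$Q^\star_h(s,a)=r_h(s,a)+\sum_{s'}P_h(s'|s,a)V^\star_{h+1}(s'),\qquad V^\star_h(s)=\max_aQ_h^\star(s,a).$$
The *gap* of $a$ is $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$.

**Definition 2 (Markov potential game, cf. [1]).** The game is an *MPG* if there is a stage potential $\phi_h(s,a)$ whose $Q$-function $\Phi_h^\pi$ makes $Q^\pi_{i,h}(s,a)-\Phi^\pi_h(s,a)$ independent of $a_i$, for all $\pi,i,h,s$.

### 2.2 Informal statement of the main result

The table summarizes how the critic affects selection by log-linear actors.

| Game | Critic step size | Outcome |
|---|---|---|
| Identical interest or MPG | $1/(t+1)$ | Potential maximizing [1] |
| Identical interest or MPG | Non-summable, shared across states | Potential maximizing, with the same exponents |
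| Identical interest | Unequal constants at an intermediate stage | Can be suboptimal |
| General sum | Shared constant in $[\epsilon^{1/10},1]$ | Can differ from the outcome in [1] |

### 2.3 Log-linear learning

Given payoffs $\{q_i\}$ and a joint action $a$, the kernel $K^\epsilon(\cdot|a;\{q_i\})$ draws an agent $i$ uniformly. That agent picks $a_i'$ with probability proportional to $\epsilon^{-q_i(a_i',a_{-i})}$, and the others keep their actions.

## 3 Equilibrium selection with general critic step sizes

**Algorithm 1.** Fix any initial actions $a_h^{(0)}(s)$ and values $V^{(0)}_{i,h}(s)\in[0,H-h+1]$. Let $V^{(t)}_{i,H+1}=0$ and
$$Q^{(t)}_{i,h}(s,a)=r_{i,h}(s,a)+\sum_{s'}P_h(s'|s,a)V^{(t)}_{i,h+1}(s').$$
For $t=0,1,\dots$ and every $(h,s)$:

- **Step 1 (Actor).** Independently draw $a_h^{(t+1)}(s)\sim K^\epsilon\big(\cdot\,|a_h^{(t)}(s);\{Q^{(t)}_{i,h}(s,\cdot)\}\big)$.
- **Step 2 (Critic).** Set $V^{(t+1)}_{i,h}(s)=(1-\alpha^{(t)}_h(s))V^{(t)}_{i,h}(s)+\alpha_h^{(t)}(s)\,Q^{(t)}_{i,h}(s,a_h^{(t)}(s))$.

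Step size $1/(t+1)$ and zero initial values give Algorithm 1 of [1]. In identical-interest games we take the initial values equal across agents and drop the index $i$.

Let $\pi_h^{(t)}(a|s)=\Pr(a_h^{(t)}(s)=a)$. We say that the algorithm *selects optimal policies* if $\lim_{\epsilon\to0}\limsup_t\pi^{(t)}_h(a|s)=0$ whenever $\Delta_h(s,a)>0$.

**Assumption 1.** The step sizes are deterministic, lie in $[0,1]$, and satisfy $\sum_t\alpha_h^{(t)}(s)=\infty$. For $2\le h\le H-1$ they do not depend on $s$.

The step sizes may depend on $\epsilon$ and $h$, and need not be monotone. Examples include the memoryless critic $\alpha\equiv1$ and periodically refreshed targets with $\alpha^{(t)}\in\{0,1\}$.

**Theorem 1.** For every identical-interest game and every $\eta>0$ there is $\epsilon_0>0$ with the following property. For all $\epsilon<\epsilon_0$, all step sizes satisfying Assumption 1, all initializations and all $(h,s,a)$,
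$$\epsilon^{\Delta_h(s,a)+\eta}\le\liminf_{T\to\infty}\frac1T\sum_{t<T}\pi_h^{(t)}(a|s)\le\limsup_{t\to\infty}\pi_h^{(t)}(a|s)\le\epsilon^{\Delta_h(s,a)-\eta}.$$
In particular, Algorithm 1 selects optimal policies.

These are the exponents that the actors would have if they were given $Q^\star$.

**Corollary 1.** Consider an MPG under Assumption 1, with step sizes independent of $s$ at every stage. Initialize the critics at the values of any one policy. Then the bounds of Theorem 1 hold with the gaps computed from $\phi$. Hence only potential-maximizing policies are stochastically stable.

The next result shows that the intermediate stages must share their step sizes.

**Theorem 2.** Let $|\mathcal S|\ge3$, and let the step sizes be constants $\alpha_h(s)\in(0,1]$, independent of $t$ and $\epsilon$. Suppose that $\alpha_h(\cdot)$ is not constant for some $2\le h\le H-1$. Then there are a two-agent identical-interest game with deterministic transitions, a state $s_0$ and an action $z$ with $g=\Delta_{h-1}(s_0,z)>0$ such that
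$$\liminf_{t\to\infty}\pi^{(t)}_{h-1}(z|s_0)\ge1-O(\epsilon^{g}).$$

Together, the two theorems give a characterization.

**Corollary 2.** Fix $H$ and $\mathcal S$ with $|\mathcal S|\ge3$. Constant step sizes $\alpha_h(s)\in(0,1]$ select optimal policies in every identical-interest game if and only if $\alpha_h(\cdot)$ is constant for each $2\le h\le H-1$.

**Remark 1.** Slowing the critic down can therefore be harmful. Step size one everywhere is safe, while lowering it to $0.99$ at a single intermediate state is not.

**Remark 2 (Comparison with existing results).** The results in [5, 6] cover discounted games with unknown transitions, and [1] also treats a sample-based critic. Our results concern the finite-horizon, model-based critic. In that setting they remove the requirement that the critic be slow.

## 4 Proof sketches

**Key technical challenge: the fluctuations are critical.** We expect a downstream value to fall by $\delta$ with probability about $\epsilon^\delta$. Such a fall can multiply an upstream transition probability by $\epsilon^{-\delta}$. The two factors cancel, so transitions caused by critic errors are as frequent as ordinary mistakes. They also destroy reversibility.

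**Intuition from two stages.** When $H=2$, the second-stage actors are reversible chains. Thus $k$ successive falls of sizes $\delta_1,\dots,\delta_k$, over prescribed disjoint time intervals, have probability $O(\epsilon^{\sum_j\delta_j})$. Averaging in time preserves the exponential-moment form of this bound, which we call *tameness*. It says that every push given to the first-stage actor has been paid for downstream.

**Lemma 1 (Informal; see Lemma 2).** If the falls in an actor's payoffs are tame, then its transition probabilities obey the usual bound for reversible chains, up to a tame factor.

The difficulty is that tameness controls only boundedly many falls, while a trajectory sees unboundedly many. We use induction on the set of vertices that the walk may visit. Every long interval either contains a calm window, where a flux argument applies, or has enough falls to pay for a trivial bound.

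**Extension to $H>2$.** Lemma 1 shows that the payoff of the actor's current action is again tame. A shared step size averages all states along one monotone time change, which preserves tameness. With unequal step sizes, one downstream mistake can arrive through a fast state and later through a slow one. It then pushes the upstream actor twice but is paid for once. This is the construction behind Theorem 2.

## 5 Case study: a two-stage stag-hunt

Two agents choose Stag ($0$) or Hare ($1$). At the first stage, $(0,0)$ pays nothing and leads to state $A$. The action $(1,1)$ pays $0.9$ to each agent, and miscoordination pays $0.2$ to each. These three actions lead to a state with zero rewards. The rewards at $A$ are:

| | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | $1,\ 1$ | $0,\ 0.8$ |
| $a_1=1$ | $0.8,\ 0$ | $0.1,\ 0.1$ |

A mistake that costs its maker $0.2$ can lower both values by $0.9$, so the balance described in Section 4 fails.

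**Proposition 1.** With step size $1/(t+1)$, the first-stage action $(0,0)$ is selected. With any shared constant step size $\alpha\in[\epsilon^{0.1},1]$, the action $(1,1)$ has long-run probability $1-O(\epsilon^{0.4})$.

*Proof.* The game at $A$ has potential $0.2$ at $(0,0)$, $0.1$ at $(1,1)$ and $0$ elsewhere. With the averaging critic, [1, Theorem 2] selects by backward induction. It picks $(0,0)$ at $A$, and then $(0,0)$ at the first stage because $1>0.9$.

Now let $\alpha$ be constant. From any history, the actor at $A$ reaches $(1,1)$ in two steps with probability at least $c\epsilon^{0.2}$, for a constant $c>0$. It stays there for $\lceil3/\alpha\rceil+2$ steps with probability at least $(1+\epsilon^{0.1})^{-3/\alpha-3}\ge e^{-6}$.

During the last two of these steps, both values at $A$ are at most $0.1+e^{-3}<0.2$. Hare is then dominant at the first stage, and that actor reaches $(1,1)$ with probability bounded below. It leaves $(1,1)$ with probability at most $\epsilon^{0.7}$ per step. Apply Lemma 6 with $m=O(\epsilon^{-0.1})$. ∎

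## 6 Conclusions

In finite-horizon identical-interest games, a model-based critic may forget arbitrarily fast, provided that the states of each intermediate stage forget at the same rate. Our bounds identify exponents only, so they do not determine how ties between optimal actions are split. Sample-based critics, whose update times depend on play, remain to be understood.

## Appendix A. Proof of Theorem 1

All objects, including step sizes and initializations, may depend arbitrarily on $\epsilon$. A bound $\epsilon^{\pm o(1)}$ that holds for every such dependence is automatically uniform.

**Definition 3 (Tameness).** Let $J(t)\ge1$ be a random process. Random variables $Z(u,t)\ge1$, indexed by $u\le t$, are *$J$-tame* if for every fixed $k\ge1$,
$$\limsup_{t_0\to\infty}\ \sup_{t_0\le t_1\le\dots\le t_k}\mathbb E\Big[J(t_0)\prod_{j=1}^kZ(t_{j-1},t_j)\Big]\le\epsilon^{-o(1)}\qquad(\epsilon\to0).$$

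We use the following **closure rule**. Let $Z$ be $J$-tame and $Z'\ge1$. Suppose that for each $\eta>0$ there is $k$ such that, for small $\epsilon$ and all $u\le t$,
$$Z'(u,t)\le\sum_{u=\tau_0\le\dots\le\tau_k=t}m(\tau)\prod_{j=1}^kZ(\tau_{j-1},\tau_j),$$
where the weights $m(\tau)\ge0$ are deterministic and have total mass at most $\epsilon^{-\eta}$. Then $Z'$ is $J$-tame. This follows by expanding products and concatenating the chains of times. Since $Z\ge1$, shorter chains and chains with gaps can be padded.

Consider a fixed graph with $N$ vertices, none isolated, and conductances $c_t(e)\in[\epsilon^L,1]$ for a fixed $L>0$. Put $w_t(x)=\sum_yc_t(x,y)$. Given all the conductances, the walk $X$ moves from $x$ at time $t$ to $y$ with probability $c_t(x,y)/w_t(x)$. We write $\mathbf P$ for this conditional law.

**Lemma 2** (Proof in Appendix C). If $D(u,t)=\max\{1,\max_ec_u(e)/c_t(e)\}$ is $J$-tame, then there is a $J$-tame $Z\ge D$, determined by the conductances, such that
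$$w_u(x)\,\mathbf P(X_t=y\mid X_u=x)\le Z(u,t)\,w_t(y)\quad\text{for all }x,y\text{ and }u\le t.$$

For a process $Y^{(t)}\in\mathbb R^{\mathcal S}$, define
$$D[Y](u,t)=\epsilon^{-\max_s(Y^{(u)}(s)-Y^{(t)}(s))^+},\qquad J_h[Y](t)=\epsilon^{-\max_s(V_h^\star(s)-Y^{(t)}(s))^+}.$$
Fix $h$, and let $\mathcal H$ be generated by the entire trajectories of the stages after $h$. Those stages evolve autonomously. Given $\mathcal H$, the stage-$h$ actors are therefore independent time-inhomogeneous Markov chains.

**Lemma 3.** Let $J=J_{h+1}[V_{h+1}]$, and suppose $D[V_{h+1}]$ is $J$-tame. There are an $\mathcal H$-measurable $J$-tame $Z$ and a deterministic $T_\epsilon$ such that
$$\Pr\big(a_h^{(t)}(s)=a\mid a_h^{(u)}(s)=a',\mathcal H\big)\le Z(u,t)\,\epsilon^{Q_h^{(u)}(s,a')-Q_h^{(t)}(s,a)},\tag{1}$$
and, for $t\ge T_\epsilon$,
$$\Pr\big(a_h^{(t)}(s)=a\mid\mathcal H\big)\le2J(t-T_\epsilon)Z(t-T_\epsilon,t)\,\epsilon^{V_h^\star(s)-Q_h^{(t)}(s,a)}.\tag{2}$$

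*Proof.* For each $s$, form the bipartite graph joining each $a\in\mathcal A$ to the $n$ vertices $(i,a_{-i})$. At times $2t$ and $2t+1$, give the edges at $a$ conductance $\epsilon^{H-Q^{(t)}_h(s,a)}\in[\epsilon^H,1]$. Two steps of the walk are exactly one log-linear update.

On the disjoint union of these graphs, $D(u,t)\le D[V_{h+1}](\lfloor u/2\rfloor,\lfloor t/2\rfloor)$, because $P_h(\cdot|s,a)$ is a probability vector. Lemma 2, with weight process $J(\lfloor t/2\rfloor)$ and restricted to even times, gives (1).

Any joint action is reached from any other in $n$ updates with probability at least $(\epsilon^H/(n|\mathcal A|))^n$. By Doeblin's argument, there is $T_\epsilon$ such that changing the action at time $u=t-T_\epsilon$ changes each probability at time $t$ by at most $\epsilon^H$. Apply (1) with an optimal $a'$, for which
$$\epsilon^{Q_h^{(u)}(s,a')}\le J(u)\,\epsilon^{V_h^\star(s)}.$$
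Since $\epsilon^H\le\epsilon^{V_h^\star(s)-Q^{(t)}_h(s,a)}$, we obtain (2). ∎

**Lemma 4.** Under Assumption 1, $D[V_h]$ is $J_h[V_h]$-tame for $2\le h\le H+1$.

*Proof.* We use backward induction. For $h=H+1$ both quantities equal one. Assume the claim for $h+1$, and put $Y^{(t)}(s)=Q_h^{(t)}(s,a_h^{(t)}(s))$ and $C=3|\mathcal S||\mathcal A|$.

*The actor.* We have $D[Y](u,t)\le1+\sum_s\epsilon^{Y^{(t)}(s)-Y^{(u)}(s)}$. By (1), its expectation given $\mathcal H$ and the stage-$h$ actions up to time $u$ is at most $CZ(u,t)$. Likewise, (2) gives
$$\mathbb E\big[J_h[Y](t)\mid\mathcal H\big]\le CJ(t-T_\epsilon)Z(t-T_\epsilon,t).$$
Conditioning successively, starting from the last interval, yields
$$\mathbb E\Big[J_h[Y](t_0)\prod_{j=1}^kD[Y](t_{j-1},t_j)\Big]\le C^{k+1}\,\mathbb E\Big[J(t_0-T_\epsilon)Z(t_0-T_\epsilon,t_0)\prod_{j=1}^kZ(t_{j-1},t_j)\Big].\tag{3}$$
Hence $D[Y]$ is $J_h[Y]$-tame.

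*The critic.* First suppose that the step sizes do not depend on $s$. Set $Y^{(-1)}=V_h^{(0)}$. For $\theta\in(0,1]$, let $\sigma_t(\theta)$ be the least $p\in\{-1,\dots,t-1\}$ with $\prod_{j=p+1}^{t-1}(1-\alpha_h^{(j)})\ge\theta$. Unrolling Step 2 gives the vector identity
$$V_h^{(t)}=\int_0^1Y^{(\sigma_t(\theta))}\,d\theta.$$
The deterministic time $\sigma_t(\theta)$ is nondecreasing in $t$. It tends to infinity because the step sizes are not summable.

The random variable on the left of (3) is the exponential of a convex function of $(Y^{(t_0)},\dots,Y^{(t_k)})$, and so is convex. By Jensen's inequality, the corresponding expectation for $V_h$ is at most the average over $\theta$ of the expectation for $Y$ at the ordered times $\sigma_{t_0}(\theta)\le\dots\le\sigma_{t_k}(\theta)$.

These expectations are bounded by $\epsilon^{-(k+1)H}$. For every $R$, the set $\{\theta:\sigma_{t_0}(\theta)<R\}$ has measure tending to zero as $t_0\to\infty$. Thus tameness passes from $Y$ to $V_h$.

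When $h=H$, the step sizes may depend on $s$. The states then evolve independently, and the argument applies to each separately. The expression for the vector is at most the product of the expressions for its coordinates, so independence completes the proof. ∎

*Proof of Theorem 1.* By Lemma 4, Lemma 3 applies at every stage. Backward induction and non-summability give $Q_h^{(t)}\le Q_h^\star+\zeta_t$ for a deterministic sequence $\zeta_t\to0$. Taking expectations in (2) proves the upper bound.

For the lower bound, consider the walk in the proof of Lemma 3, started in the component of $s$. Measure time in walk steps, and take $Z$ from Lemma 2. Let $c^\star$ be the conductances built from $Q_h^\star$. At all late times $p$,
$$c^\star/J(p)\le c_p\le2c^\star.$$
Fix $0<\gamma<1/(3N)$ and $\Lambda=\epsilon^{-\gamma}$. Consider a late window $I$ of $\ell=2\lceil\epsilon^{-H-1}\rceil$ times, ending at $b$. We use the terminology of Appendix D, with no killing.

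Tameness bounds $\mathbb EJ(p)$ and $\mathbb E\,\Xi(p,b)$ by $\epsilon^{-o(1)}$, uniformly in $p\in I$. A time $p$ is calm if $2J(p)\le\Lambda$ and $\Xi(p,b)\le\Lambda$. By Markov's inequality, each time fails to be calm with probability $o(1)$. A second application shows that, with probability at least $1/2$, the window is calm and $J(b)\le\Lambda$.

On this event, take the set $B$ from Lemma 5. The component has total weight at most $2N^2\epsilon^{H-V_h^\star(s)}$, so
$$\|f_b\|_\infty\ge\frac{\epsilon^{V_h^\star(s)-H}}{2N^2}\ge\frac1{2N^2}.$$
If $B$ had a boundary edge, Lemma 5(b) would give $\ell\epsilon^H/(2N^2)\le\Lambda^{3N}$, which is false for small $\epsilon$. By Lemma 5(a), the vertices of $B$ are reachable, so $B$ is the whole component.

At calm times, $w_p(a)\ge\Lambda^{-2}\epsilon^{H-Q_h^\star(s,a)}$. Lemma 5(a) now gives
$$\frac1\ell\sum_{p\in I}\mathbf P(X_p=a)\ge\frac{\epsilon^{\Delta_h(s,a)}}{2N^2\Lambda^{3N+2}}.$$
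Take expectations, sum over consecutive windows, and choose $\gamma$ small. ∎

## Appendix B. Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Run an additional critic, indexed by $i=0$, with reward $\phi$ and initialized from the same policy. We claim that for each $t,h$, the array $(V^{(t)}_{i,h}(s))_{i,s}$ is a convex combination of the arrays $(V^\pi_{i,h}(s))_{i,s}$.

This follows by induction on $t$. The target in Step 2 is such a combination, obtained by prefixing $a_h^{(t)}$ to the policies that represent stage $h+1$. Step 2 then mixes all coordinates with the same weight.

Consequently, $Q^{(t)}_{i,h}-Q^{(t)}_{0,h}$ does not depend on $a_i$. The actors therefore have the same law as in the identical-interest game with reward $\phi$. Shifting and rescaling $\phi$ into $[0,1]$ only replaces $\epsilon$ by a fixed power, so Theorem 1 applies. ∎

*Proof of Theorem 2.* Choose distinct states $s_0,s_1,s_2$ with $\alpha'=\alpha_h(s_1)>\alpha''=\alpha_h(s_2)$. Put $\alpha=\alpha_{h+1}(s_1)$ and $g=\alpha(\alpha'-\alpha'')/10$. Let $\mathcal A_1=\{0,1,2\}$, $\mathcal A_2=\{0,1\}$ and $z=(2,1)$. Rewards are zero and the next state is $s_0$, except as follows.

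- At stage $h+1$, state $s_0$ pays $\frac12$ and state $s_1$ pays $\frac12\mathbf 1\{a_1=0\}$.
- At stage $h$, both $s_1$ and $s_2$ lead to $s_1$.
- At stage $h-1$ and state $s_0$, action $(0,0)$ pays $1$ and leads to $s_1$, action $(1,0)$ pays $1-3g$ and leads to $s_2$, and $z$ pays $1-g$.

Call the actor at $(h-1,s_0)$ *upstream* and the actor at $(h+1,s_1)$ *downstream*. Let $e_t,x_t,y_t$ be the amounts by which $V^{(t)}_{h+1}(s_1)$, $V_h^{(t)}(s_1)$, $V_h^{(t)}(s_2)$ fall short of $\frac12$.

The initial values contribute deterministic terms that vanish as $t\to\infty$. These change transition probabilities by factors tending to one, and we omit them. Then $e_t,x_t,y_t\in[0,\frac12]$ and
$$e_{t+1}=(1-\alpha)e_t+\tfrac\alpha2\mathbf 1\{\text{downstream }a_1\ne0\text{ at }t\},$$
$$x_{t+1}=(1-\alpha')x_t+\alpha'e_t,\qquad y_{t+1}=(1-\alpha'')y_t+\alpha''e_t.$$
The upstream losses $\frac32-Q_{h-1}^{(t)}(s_0,a)$ are:

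| | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | $x_t$ | $1$ |
| $a_1=1$ | $3g+y_t$ | $1$ |
| $a_1=2$ | $1$ | $g$ |

Thus $z$ has gap $g$ and is left with probability at most $2\epsilon^{1-g}$ per step.

Say that the upstream actor *holds* if agent 2 is drawn and best responds. This has probability at least $1/4$. A hold moves the actor into $\{(0,0),(1,0),z\}$ and fixes each of these actions. From any history, consider the following events, with the upstream actor holding except where stated.

1. Downstream, agent 1 is drawn and plays $0$ for a fixed number of steps, enough to ensure $e_t,y_t\le g$.
2. Downstream, agent 1 then errs, so that $a_1\neq0$ at a time $\tau$. This has probability at least $\epsilon^{1/2}/3$. Afterwards only agent 2 is drawn there.
3. We now have $y_{\tau+1}\le g$ and $e_{\tau+1}\ge\alpha/2$, so $x_{\tau+2}-y_{\tau+2}\ge5g-g>3g$. At time $\tau+2$, upstream agent 1 best responds. The upstream action becomes $(1,0)$ or remains $z$.
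4. After a further fixed number of steps, $y_t\ge\frac12-g$. If the upstream action is $(1,0)$, agent 2 moves to $(1,1)$. This has probability at least $\frac14\epsilon^{1-3g-y_t}\ge\frac14\epsilon^{1/2-2g}$.
5. Upstream agent 1 best responds, giving $z$.

The sequence has a fixed length, and every other step has probability bounded below independently of $\epsilon$. It therefore reaches $z$ with probability at least $c\epsilon^{1-2g}$ for a constant $c>0$. Lemma 6 completes the proof. ∎

## Appendix C. Proof of Lemma 2

For a vertex set $\Omega$, define
$$G_\Omega(u,x;t,y)=\mathbf P(X_t=y,\ X_u,\dots,X_t\in\Omega\mid X_u=x).$$
Put $L'=NL+1$. Let $\kappa(j)=1/j$ for $1\le j\le\epsilon^{-L'}$, and $\kappa(j)=1/j^2$ for larger $j$. Then $\sum_j\kappa(j)=O(\log(1/\epsilon))$.

We show by induction on $d$ that some $J$-tame $Z\ge D$ satisfies, for all $|\Omega|\le d$,
$$w_u(x)\,G_\Omega(u,x;t,y)\le Z(u,t)\,w_t(y)\qquad(u\le t),\tag{A}$$
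$$c_u(z,x)\,G_\Omega(u+1,x;t,y)\le Z(u,t)\,\kappa(t-u)\,w_t(y)\qquad(u<t,\ z\notin\Omega).\tag{B}$$
Here $x,y\in\Omega$, and $z$ is adjacent to $x$. The case $d=0$ is vacuous, and (A) for $d=N$ is the lemma.

For constant conductances, (B) is a time-reversed form of the $O(1/t)$ bound on hitting-time probabilities of Norris, Peres and Zhai [13]. That bound suggested the induction hypothesis, although we do not use it in the proof.

**Step 1: (B) for $d-1$ gives (A) for $d$.** If $y=x$, use $w_u\le D(u,t)w_t$. Otherwise, decompose at the last visit $p$ to $x$:
$$G_\Omega(u,x;t,y)\le\sum_{p=u}^{t-1}\sum_{x'}\frac{c_p(x,x')}{w_p(x)}G_{\Omega\setminus\{x\}}(p+1,x';t,y).$$
Since $w_u(x)\le Z(u,p)w_p(x)$, inequality (A) holds with
$$Z(u,t)+N\sum_{p=u}^{t-1}\kappa(t-p)Z(u,p)Z(p,t).$$
This is tame by the closure rule. Rename it $Z$.

**Step 2: (A) for $d$ and (B) for $d-1$ give (B) for $d$.** Fix $\Omega,z,x$, and let $R(u,t)$ be the smallest factor that can replace $Z(u,t)$ in (B), for all $y$. Fix $\eta>0$ and an integer $M'>(2L+L')/\eta$. Put
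$$\Lambda=\epsilon^{-\eta},\qquad M=N^2M',\qquad T=t-u.$$

If $T<M$, then $c_u(z,x)\le Z(u,u+1)w_{u+1}(x)$ and (A) give $R\le MZ(u,u+1)Z(u+1,t)$.

Suppose $T>\epsilon^{-L'}$. From any vertex of its component, the walk reaches $z$ within $N$ steps with probability at least $(\epsilon^L/N)^N$. For small $\epsilon$, its survival probability is therefore at most
$$\exp\big(-(\epsilon^L/N)^N\lfloor(T-1)/N\rfloor\big)\le\epsilon^L/T^2.$$
Hence $R\le1$.

In the remaining range, put $\ell=\lfloor T/M\rfloor\ge T/(2M)$ and $b_j=u+j\ell$. Consider the windows $I_j=(b_{j-1},b_j]$ for $1\le j\le M$. Calmness and $\Xi$ are defined in Appendix D.

*Case 1: some window is calm.* Let $b$ be its last time. Consider the walk started at $x$ at time $u+1$ and killed on leaving $\Omega$. If $f_b=0$, then $R=0$. Otherwise take $B$ from Lemma 5. Its vertices are reachable from $x$ and $z\notin B$, so $c_b(\partial B)>0$.

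We claim that
$$c_u(z,x)\,\mathbf P(\text{visit }B\text{ alive by time }b)\le c_b(\partial B)\,Z_1(u,b),\tag{4}$$
where
$$Z_1(u,b)=Z(u,b)+\sum_{u<p<b}\kappa(p-u)Z(u,p)Z(p,b).$$
If $x\in B$, then $\{z,x\}\in\partial B$ and the first term suffices. If $x\notin B$, decomposing at the first entrance shows that the left side of (4) equals
$$\sum_{u<p<b}\ \sum_{y\in\Omega\setminus B,\ y'\in B}c_u(z,x)\,G_{\Omega\setminus B}(u+1,x;p,y)\frac{c_p(y,y')}{w_p(y)}.$$
Apply (B) to the smaller set $\Omega\setminus B$ and use $c_p\le Z(p,b)c_b$. This proves (4).

Lemma 5(b) and (4) give $c_u(z,x)\|f_b\|_\infty\le\Lambda^{3N}Z_1(u,b)/\ell$. By (A), $\|f_t\|_\infty\le NZ(b,t)\|f_b\|_\infty$. Thus
$$R\le2MN\Lambda^{3N}\sum_{j=1}^MZ_1(u,b_j)Z(b_j,t).\tag{5}$$

*Case 2: no window is calm.* Choose any non-calm time $p_j$ in each $I_j$, and let
$$W=\prod_{j=1}^MZ(b_{j-1},p_j)\,\Xi(p_j,b_j).$$
There are at most $N^2$ ways to fail calmness: condition (i) at a particular edge, or condition (ii). One of them occurs in at least $M'$ windows.

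If it is (ii), then $W\ge\Lambda^{M'}$. If it is (i) at an edge $e$, then
$$\epsilon^L\le\frac{c_u(e)}{c_{b_M}(e)}=\prod_{j=1}^M\frac{c_{b_{j-1}}(e)}{c_{p_j}(e)}\cdot\frac{c_{p_j}(e)}{c_{b_j}(e)}\le\Lambda^{-M'}W.$$
In both cases $W\ge\epsilon^L\Lambda^{M'}$. More than a fraction $2^{-N-1}$ of each window is non-calm. Averaging over the $p_j$ therefore gives, for small $\epsilon$,
$$\prod_{j=1}^M\Big(\frac1\ell\sum_{p\in I_j}Z(b_{j-1},p)\,\Xi(p,b_j)\Big)\ge2^{-(N+1)M}\epsilon^L\Lambda^{M'}\ge\epsilon^{-L-L'}\ge R.\tag{6}$$
The last inequality holds because the left side of (B) is at most one, while $\kappa(T)w_t(y)\ge\epsilon^{L+L'}$.

The sum of the bounds in (5) and (6) is valid in both cases, and does not depend on $\Omega,z,x$. It is a deterministic weighted sum of products of $Z$ along chains of bounded length. Its total mass is at most $\epsilon^{-3N\eta-o(1)}$. Since $\eta$ is arbitrary, the closure rule shows that $Z+\max_{\Omega,z,x}R$ is tame. This completes the induction. ∎

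## Appendix D. Auxiliaries

Fix the conductances, a set $\Omega$, and numbers $Z\ge D$ satisfying (A) for $\Omega$. Let $I$ be a window of $\ell$ consecutive times ending at $b$. Start the walk no later than the first time of $I$, and kill it when it leaves $\Omega$. Define
$$f_p(y)=\frac{\mathbf P(X_p=y,\text{ alive})}{w_p(y)},\qquad\Xi(p,b)=Z(p,b)+\sum_{q=p}^b\frac{Z(p,q)Z(q,b)}{q-p+1}.$$
Write $c_b(\partial B)$ for the total conductance of all graph edges with exactly one endpoint in $B$.

**Definition 4 (Calmness).** Let $\Lambda\ge4N$. A time $p\in I$ is *calm* if

- (i) $c_b(e)\le\Lambda c_p(e)$ for every edge $e$, and
- (ii) $\Xi(p,b)\le\Lambda$.

The window is *calm* if at most $2^{-N-1}\ell$ of its times are not calm.

**Lemma 5.** If $I$ is calm and $f_b\ne0$, there is a nonempty $B\subseteq\Omega$ such that

- (a) $\sum_{p\text{ calm}}f_p(y)\ge\Lambda^{-3N}\ell\|f_b\|_\infty$ for every $y\in B$;
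- (b) $\ell\|f_b\|_\infty\,c_b(\partial B)\le\Lambda^{3N}\,\mathbf P(\text{visit }B\text{ alive by time }b)$.

*Proof.* *Nested sets of times.* Let $\mathcal G_0$ be the calm times. Let $\mathcal G_{j+1}$ consist of those $v\in I$ such that, for every $q\in[v,b]$, more than half of $[v,q]$ lies in $\mathcal G_j$. Taking $q=v$ shows that $\mathcal G_{j+1}\subseteq\mathcal G_j$.

As in the rising sun lemma, cover $I\setminus\mathcal G_{j+1}$ greedily from the left by disjoint intervals, each at least half outside $\mathcal G_j$. This gives $|I\setminus\mathcal G_{j+1}|\le2|I\setminus\mathcal G_j|$, and hence $|\mathcal G_N|\ge\ell/2$.

*The set $B$.* Put $\varphi_j(y)=\sum_{p\in\mathcal G_j}f_p(y)$ and $F=\max_y\varphi_N(y)$. For calm $p$, (A) gives $\|f_b\|_\infty\le\Lambda\sum_yf_p(y)$. Summing over $\mathcal G_N$ yields $F\ge\ell\|f_b\|_\infty/(2N\Lambda)$.

The $N+1$ sets
$$B_j=\{y:\varphi_j(y)\ge F\Lambda^{-3(N-j)}\},\qquad0\le j\le N,$$
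are nonempty and nested. Thus $B_j=B_{j+1}$ for some $j<N$. Call this set $B$, and put $F'=F\Lambda^{-3(N-j-1)}$. Using $\Lambda\ge4N$, we have
$$\varphi_{j+1}\ge F'\text{ on }B,\qquad\varphi_j<F'\Lambda^{-3}\text{ off }B,\qquad\frac{F'}{2\Lambda}\ge\Lambda^{-3N}\ell\|f_b\|_\infty.\tag{7}$$
This proves (a).

*Departures.* Call $v\in\mathcal G_{j+1}$ a *departure* if the walk is alive in $B$ at time $v$ and $X_{v+1}\notin B$. By (i) and (7), the expected number of departures is
$$\sum_{v\in\mathcal G_{j+1}}\ \sum_{x\in B,\ y\notin B}f_v(x)c_v(x,y)\ge\frac{F'c_b(\partial B)}\Lambda.\tag{8}$$

*Returns.* Every departure $v$ except the last is followed by an excursion with $X_{v+1},\dots,X_q\in\Omega\setminus B$ and $X_{q+1}\in B$, where $q<b$. Since $v\in\mathcal G_{j+1}$, at least $(q-v)/2$ times of $(v,q]$ lie in $\mathcal G_j$. Therefore
$$\sum_{p\in(v,q]\cap\mathcal G_j}\frac2{q-p+1}\ge1.$$
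Distinct excursions end at distinct times. Their expected number is consequently at most
$$\sum_{p\in\mathcal G_j}\sum_{q=p}^b\frac2{q-p+1}\sum_{y,y'\in\Omega\setminus B}\ \sum_{x\in B}f_p(y)\,w_p(y)\,G_\Omega(p,y;q,y')\frac{c_q(y',x)}{w_q(y')}.$$
By (A), the bound $c_q\le Z(q,b)c_b$, condition (ii) and (7), this is at most
$$2\Lambda\,c_b(\partial B)\sum_{y\notin B}\varphi_j(y)\le\frac{2NF'c_b(\partial B)}{\Lambda^2}\le\frac{F'c_b(\partial B)}{2\Lambda}.$$
Subtracting from (8), the probability of at least one departure is at least $F'c_b(\partial B)/(2\Lambda)$. Together with (7), this proves (b). ∎

The last lemma is the elementary estimate behind radius–coradius arguments [14].

**Lemma 6.** Let $a^{(t)}$ be an adapted process. Suppose that at all late times, given any history, $a^{(t+m)}=z$ with probability at least $p>0$. Suppose also that a step from $z$ leaves it with conditional probability at most $q$. Then $\limsup_t\Pr(a^{(t)}\ne z)\le mq/p$.

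*Proof.* Iterate $\Pr(a^{(t+m)}\ne z)\le(1-p)\Pr(a^{(t)}\ne z)+mq$. ∎
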